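# WIDTH AND PROFILE OF THE JOINT-SPARSE PHASE TRANSITION AT LINEAR SPARSITY AND LARGE EFFECTIVE RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A phase transition in compressive sensing has a location and a width. For $\ell_{2,1}$-norm minimization from $L$ measurement vectors that share one Gaussian matrix, both have been predicted by conic geometry. The kinematic formula does not apply to this model, however, and the prediction is false for some signals. The recent matrix comparison theorems keep $L$ fixed and do not resolve the width.

In this paper, we determine the success probability inside the transition. We assume that the fraction $\rho$ of nonzero rows among the $N$ rows stays away from $0$ and $1$, and that the effective rank $r$ of the row-normalized signal is large. Up to an error $O(r^{-1/64})$, uniformly in $N$ and $L$, the probability is a normal distribution function of the number of measurements. Its center is explicit and its variance is $2(1-\rho)(1+\rho(1-\rho)N/r)$. In particular, when $r$ is proportional to $N$, the transition takes place within a bounded number of measurements, and we identify its limit law.

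## 1. INTRODUCTION

Compressive sensing [1, 2] recovers a sparse vector $x\in\mathbb R^N$ from $y=Ax$, where $A\in\mathbb R^{M\times N}$ and $M<N$. For a single measurement vector (SMV), the standard decoder is
$$\text{(SL1)}\quad \min\|x\|_1\ \text{ s.t. }\ y=Ax.$$
With multiple measurement vectors (MMVs), the same matrix senses $L$ signals with a common support. They form a matrix $X_0\in\mathbb R^{N\times L}$ with $K$ nonzero rows, and the decoder minimizes the sum of the Euclidean norms of the rows:
$$\text{(ML1)}\quad \min\|X\|_{2,1}\ \text{ s.t. }\ AX=AX_0.$$
We ask where, and how quickly, the success probability of (ML1) rises from $0$ to $1$ as $M$ grows.

### 1.1. Related Work

For SMV, Amelunxen *et al.* [3] place the transition at the statistical dimension $\delta$ of a descent cone, and Goldstein *et al.* [4] show that its profile is Gaussian.

Our starting point is the work of Hu *et al.* [5]. Their Theorem 4.2 states that (ML1) succeeds with probability at least $1-\eta$ above $\delta/L+a_\eta\sqrt{N/L}$, and with probability at most $\eta$ below $\delta/L-a_\eta\sqrt{N/L}$, where $a_\eta=\sqrt{8\log(4/\eta)}$. The derivation treats $\{E:AE=0\}$ as a uniformly random subspace of $\mathbb R^{N\times L}$, which it is not. The statement cannot hold for every signal. If $X_0=xc^T$ with $c$ a unit vector, then (ML1) succeeds exactly when (SL1) recovers $x$, whatever $L$ is, because $\|Xc\|_1\le\|X\|_{2,1}$ with equality only for $X=Xcc^T$. This obstruction is familiar; compare [6].

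Obozinski *et al.* [7] show that the Gram matrix of the normalized rows governs support recovery by the group Lasso. Dey and Donoho [8] study the transition through experiments and message passing, and obtain the limiting curve $M/N=2\rho-\rho^2$ for large $L$, where $\rho=K/N$. The closest rigorous tools are the matrix min-max theorems of Ghane *et al.* [9] and Bosch [10]. They compare optimal values to leading order for a fixed number of columns.

### 1.2. Our Contributions

For $\rho$ bounded away from $0$ and $1$ and for large effective rank $r$, we find the center, the exact width and the limit law of the transition. No growth condition links $L$ or $r$ to $N$. The width is of order $\sqrt{N/r}$, so the center has to be found to within $o(1)$ measurements when $r\asymp N$. We also compute the distance from the center to $\delta/L$. Our results give no information for small $r$.

The leading-order location is of the kind produced by state evolution [11] and by [9]. What is new is the analysis at the scale of the window. The proof uses the weighted least squares form of $\ell_{2,1}$ problems, as in [12], and Gaussian interpolation, as in [13]. It also uses Gordon's inequality [14] for independent blocks, as in [15].

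## 2. PROBLEM DEFINITION

### 2.1. Notations

We write $|v|$ for the Euclidean norm of a vector, $\bar v$ for the mean of its entries, and $v_J$ for $v$ with the entries outside $J$ set to zero. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The standard normal distribution function is $\Phi$.

Fix $\varepsilon\in(0,1/2)$. The positive constants $c,C,c_0,\kappa_0,r_0$, and those in $O(\cdot)$, depend only on $\varepsilon$. The large parameter is $n=N-K$. The following notions are uniform in all other parameters.

- $Z=O_*(a)$ means $\|Z\|_{L^p}\le C\sqrt p\,a$ for every $p\ge2$ and $n\ge n_0(p)$.
- $Z\prec a$ means $\|Z\|_{L^p}\le n^{u}a$ for every $p\ge2$, $u>0$ and $n\ge n_0(p,u)$. We also write $Z=O_\prec(a)$. This relation is stable under products, averages, and maxima over polynomially many indices.
- An event is *overwhelming* if it fails with probability at most $n^{-p}$ for every $p$ and $n\ge n_0(p)$.

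### 2.2. Joint-Sparse Recovery and Effective Rank

The matrix $A$ has independent standard normal entries and columns $a_j$. The signal $X_0$ is fixed, with row support $S$ of size $K$. Problem (ML1) *succeeds* if $X_0$ is its unique solution. The probability of success is nondecreasing in $M$. We assume throughout that
$$\varepsilon\le\rho=K/N\le1-\varepsilon,$$
and we put $m=M-K$, $\alpha=m/n$ and $\beta=1-\alpha$.

Let $U\in\mathbb R^{K\times L}$ consist of the nonzero rows of $X_0$, scaled to unit length. Let $\gamma_1\ge\dots\ge\gamma_d$ be the nonzero eigenvalues of $U^TU$; their sum is $K$. The *effective rank* is
$$r=K^2\Big/\sum_l\gamma_l^2\ \in[1,\min(K,L)].$$

## 3. PRELIMINARY–GAUSSIAN ANALYSIS

**Theorem 3.1.** (Poincaré inequalities [16, 17])
Let $f$ be a weakly differentiable function of a standard normal vector. For $p\ge2$,
$$\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\big\||\nabla f|\big\|_{L^p}.\tag{1}$$
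If $f\in C^2\cap L^4$, its total variation distance to the normal law with the same mean and variance is at most
$$2\sqrt5\,\big\||\nabla f|\big\|_{L^4}\big\|\|\nabla^2f\|\big\|_{L^4}\big/\operatorname{Var}f.\tag{2}$$

**Theorem 3.2.** (Gordon's comparison [14])
Let $\mathcal X(a,b)$ and $\mathcal Y(a,b)$ be centered continuous Gaussian processes on a product of compact sets. Suppose that $\mathbb E\mathcal X(a,b)\mathcal X(a',b')\ge\mathbb E\mathcal Y(a,b)\mathcal Y(a',b')$, with equality when $a=a'$. Then, for continuous deterministic $\chi$, the variable $\min_a\max_b(\mathcal X+\chi)$ stochastically dominates $\min_a\max_b(\mathcal Y+\chi)$.

Exhausting Euclidean index spaces by balls, we obtain for any random $\hat a,\hat b$
$$\mathbb E\sup_b(\mathcal X+\chi)(\hat a,b)\ \ge\ \mathbb E\inf_a(\mathcal Y+\chi)(a,\hat b).\tag{3}$$

We also use the following standard facts [18, 19].

- A 1-Lipschitz function deviates from its mean by $u$ with probability at most $2e^{-u^2/2}$ under the standard Gaussian measure, and at most $2e^{-cnu^2}$ under the Haar measure on $SO(n)$.
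- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+u)$ except with probability $2e^{-u^2/2}$. If $b\le(1-c)a$, then $\|\sqrt a/\sigma_{\min}\|_{L^p}\le C$ for $a\ge a_0(p)$.
- A uniformly random rank-$m$ orthogonal projection $P$ in $\mathbb R^n$ satisfies
$$\mathbb EP_{11}=\alpha,\qquad\operatorname{Var}P_{11}=\frac{2\alpha\beta}{n+2},\qquad \mathbb EP_{12}^2=\frac{n\alpha\beta}{(n-1)(n+2)}.\tag{4}$$

## 4. MAIN RESULTS

We first express success through a regression problem. For a probability vector $s\in\mathbb R^d$, let
$$\Psi(s)=\min_{z_1,\dots,z_d\in\mathbb R^m}\ \max_{j\le n}\ \sum_ls_l\,(g_l-Bz_l)_j^2,\tag{5}$$
where $B\in\mathbb R^{n\times m}$ and $g_1,\dots,g_d\in\mathbb R^n$ are independent and standard Gaussian.

**Lemma 4.1.** (Optimality condition)
Let $K<M<N$ and
$$\Theta=\min\Big\{\max_{j\notin S}|V^Ta_j|^2:\ A_S^TV=U\Big\}.$$
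Almost surely, (ML1) succeeds if $\Theta<1$ and fails if $\Theta>1$. Given $A_S$, we can write $\Theta=\operatorname{tr}(\Sigma)\Psi(s)$, where $\Sigma=U^T(A_S^TA_S)^{-1}U$ and $s$ lists the nonzero eigenvalues of $\Sigma/\operatorname{tr}\Sigma$.

*Proof.* The matrix $X_0$ is optimal if and only if some $A^TV$ lies in $\partial\|X_0\|_{2,1}$, that is, if and only if $\Theta\le1$. If $\Theta<1$, every minimizer is supported on $S$, and $A_S$ is injective.

The solutions of $A_S^TV=U$ are $V=A_S(A_S^TA_S)^{-1}U-QZ$, where the columns of $Q$ are an orthonormal basis of $\ker A_S^T$. Given $A_S$, the matrix $B=A_{S^c}^TQ$ is standard Gaussian. It is independent of $A_{S^c}^TA_S(A_S^TA_S)^{-1}U$, whose rows are independent $N(0,\Sigma)$. Diagonalizing $\Sigma$ gives (5). □

**Definition 4.2.** (Center and width)
With $g\sim N(0,I_d)$, set
$$\delta_*=N-\sup_\varphi\ \min_{l\le d}\ \frac{n^2\,(\mathbb E\,g_l\varphi_l(g))^2}{\gamma_l+n\,\mathbb E\,\varphi_l(g)^2},\tag{6}$$
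where $\varphi$ ranges over the measurable maps from $\mathbb R^d$ to its unit ball. Set also
$$b=\frac12\Big(1-\rho+\frac1\rho\Big),\qquad \sigma^2=2(1-\rho)\Big(1+\rho(1-\rho)\frac Nr\Big).$$

**Theorem 4.3.** (Profile of the phase transition in MMVs recovery)
There are $C$ and $r_0$, depending only on $\varepsilon$, such that the following hold for all $N,L,M$ and every $X_0$ with $\varepsilon\le\rho\le1-\varepsilon$.

(a) The success probability satisfies
$$\Big|\mathbb P(\text{(ML1) succeeds})-\Phi\Big(\frac{M-\delta_*-b}{\sigma}\Big)\Big|\le Cr^{-1/64}.$$

(b) If $r\ge r_0$, $\eta\in(0,1)$ and $N\ge N_0(\varepsilon,\eta)$, then
$$M\ge\delta_*+Ca_\eta\sqrt{N/r}\ \Rightarrow\ \mathbb P(\text{(ML1) succeeds})\ge1-\eta,$$
$$M\le\delta_*-Ca_\eta\sqrt{N/r}\ \Rightarrow\ \mathbb P(\text{(ML1) succeeds})\le\eta.$$

(c) The number $\delta_*$ has the expansion
$$\delta_*=2K-\frac{K^2}N+\frac{(1-\rho)^2N}{2r}+O(Nr^{-3/2}).$$

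Taking $r=K$ in (a) and (c) gives a closed formula.

**Corollary 4.4.** (A window of bounded width)
If $\varepsilon\le\rho\le1-\varepsilon$ and the nonzero rows of $X_0$ are mutually orthogonal, then
$$\mathbb P(\text{(ML1) succeeds})=\Phi\left(\frac{M-2K+K^2/N-1/\rho+1/2}{\sqrt{2(1-\rho)(2-\rho)}}\right)+O(N^{-1/64}).$$

For example, let $K=N/2$ with $N$ a large multiple of $4$. The success probability is then below $1\%$ at $M=3N/4-2$ and above $99\%$ at $M=3N/4+5$.

Section 5 studies a deterministic version of (5), Section 6 compares (5) with it, and Section 7 completes the proof.

## 5. CALCULATING THE CENTER

In this section, $\alpha\in[\varepsilon/2,1-\varepsilon/2]$ is a real parameter and $\beta=1-\alpha$. The probability vector $s\in\mathbb R^d$ satisfies $\kappa:=|s|\le\kappa_0$, with $\kappa_0$ small. For $g\sim N(0,I_d)$ and square integrable functions $\xi_l(g)$, define
$$\theta(\alpha,s)=\inf\Big\{\operatorname{ess\,sup}\sum_ls_l\xi_l^2:\ \mathbb Eg_l\xi_l\ge\sqrt{\beta(\alpha+\mathbb E\xi_l^2)}\ \text{ for all }l\Big\}.$$
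Appending zeros to $s$ does not change $\theta$. To see this, take conditional expectations in one direction, and take $\xi_l=\sqrt\beta g_l$ on the new coordinates in the other.

**Lemma 5.1.** (The optimizer)
There are numbers $\lambda_l=\alpha/\beta+O(\kappa)$ and $q_l=1/\beta+O(\kappa)$, and a function $w^*(g)\ge0$ with $\|w^*-1\|_{L^2}=O(\kappa)$, with the following properties. Put
$$y_l=\frac1{1+\lambda_lw^*},\qquad\xi_l^*=\sqrt{q_l}\,y_lg_l,\qquad\phi_l=\frac{\alpha}{\lambda_l\mathbb Ew^*}.$$
Then
$$\mathbb Eg_l^2y_l=\beta,\qquad q_l\,\mathbb Eg_l^2y_l(1-y_l)=\alpha,\tag{7}$$
and $\sum_ls_l\xi_l^{*2}\le\theta(\alpha,s)$, with equality where $w^*>0$. Moreover $\theta(\alpha,s)=\sum_ls_l\phi_l$. For every probability vector $s'$ and $|u|\le c$,
$$\theta(\alpha+u,s')\ge\sum_ls_l'\phi_l\,(1+u/\alpha)(1-q_lu/\alpha).\tag{8}$$

*Proof.* Let $(\lambda,q)$ range over the box in which each $\lambda_l$ and $q_l$ is within a factor $2$ of $\alpha/\beta$ and $1/\beta$, respectively. Put
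$$h(x,g)=\sum_l\frac{s_lq_lg_l^2}{(1+\lambda_lx)^2},\qquad\vartheta=\mathbb Eh(1,g),\qquad w^*=\min\{x\ge0:h(x,g)\le\vartheta\}.$$
We have $h(x,g)\le h(1,g)/(1+c(x-1))$ for $x\ge1$, and $h(x,g)\ge h(1,g)(1+c(1-x))$ for $x\le1$. Hence $|w^*-1|\le C|h(1,g)-\vartheta|$, and the right side has $L^2$ norm $O(\kappa)$.

Keep this $w^*$ fixed. Solve the first equation of (7) for a new $\lambda_l$, and then the second for a new $q_l$. The solutions are unique, depend continuously on $(\lambda,q)$, and equal $\alpha/\beta+O(\kappa)$ and $1/\beta+O(\kappa)$. Brouwer's theorem gives a fixed point.

At the fixed point, (7) yields
$$\mathbb Eg_l\xi_l^*=\beta\sqrt{q_l},\qquad\mathbb E\xi_l^{*2}=q_l\beta-\alpha,\qquad\mathbb Ew^*\xi_l^{*2}=\alpha/\lambda_l.$$
So $\xi^*$ is feasible, and $\theta(\alpha,s)\le\vartheta=\sum_ls_l\phi_l$.

Now let $\xi$ be feasible for $\alpha+u$. Since $\lambda_lw^*\xi_l^*=\sqrt{q_l}g_l-\xi_l^*$,
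$$\begin{aligned}\lambda_l\mathbb Ew^*\xi_l^*\xi_l&\ge\sqrt{q_l(\beta-u)}\sqrt{\alpha+u+\mathbb E\xi_l^2}-\sqrt{q_l\beta-\alpha}\sqrt{\mathbb E\xi_l^2}\\&\ge\sqrt{(\alpha+u)(\alpha-q_lu)}.\end{aligned}$$
By Cauchy–Schwarz, $\mathbb Ew^*\xi_l^2\ge(\alpha+u)(\alpha-q_lu)/(\alpha\lambda_l)$. Summing with weights $s_l'/\mathbb Ew^*$ proves (8). The case $u=0$, $s'=s$ gives $\theta=\vartheta$. □

**Lemma 5.2.** (Dependence on the parameters)
Let $|s|,|s'|\le\kappa\le\kappa_0$ and $\alpha,\alpha'\in[\varepsilon/2,1-\varepsilon/2]$. Then
$$\theta(\alpha',s)-\theta(\alpha,s)=-(\alpha'-\alpha)(1+O(\kappa)),\tag{9}$$
$$\theta(\alpha,s')-\theta(\alpha,s)=\frac\beta{2\alpha}\big(|s'|^2-|s|^2\big)+O(\kappa^2|s'-s|),\tag{10}$$
$$\theta(\alpha,s)=\beta+\frac\beta{2\alpha}|s|^2+O(|s|^3).\tag{11}$$

*Proof.* For $s'=s$, the right side of (8) is $\theta(\alpha,s)-u(1+O(\kappa))+O(u^2)$. Apply this in both directions along a fine partition of the interval between $\alpha$ and $\alpha'$. This gives (9).

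The function $w^*$ is locally Lipschitz. Where $w^*>0$, implicit differentiation gives
$$\frac{\partial w^*}{\partial g_l}=s_lg_l\,\frac{q_ly_l^2}{\sum_ks_k\xi_k^{*2}\lambda_ky_k}=s_lg_l\Big(\frac1\alpha+O(\kappa+|w^*-1|)\Big).$$
Here the fraction is bounded because $y_k\asymp1/(1+w^*)$. The last expression is also valid almost everywhere on $\{w^*=0\}$. Gaussian integration by parts now yields
$$\beta=\mathbb Eg_l^2y_l=\mathbb Ey_l-\lambda_l\mathbb E\Big[g_ly_l^2\frac{\partial w^*}{\partial g_l}\Big]=\mathbb Ey_l-\beta s_l(1+O(\kappa)).$$
The function $\lambda\mapsto\mathbb E(1+\lambda w^*)^{-1}$ takes the value $\beta$ at some $\lambda_0=\alpha/\beta+O(\kappa)$. Its derivative between $\lambda_0$ and $\lambda_l$ is $-\beta^2+O(\kappa)$. Therefore $\lambda_l=\lambda_0-s_l(1+O(\kappa))/\beta$, and
$$\phi_l=\frac{\alpha}{\lambda_0\mathbb Ew^*}+\frac\beta\alpha s_l(1+O(\kappa)).$$
By (8), $\phi$ is a subgradient of $\theta(\alpha,\cdot)$ at $s$, and the same holds at every point of the segment from $s$ to $s'$. Integrating along the segment gives (10), since constant vectors are orthogonal to $s'-s$.

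Finally, let $s'$ be uniform on a growing number of coordinates. Lemma 5.1 gives $\theta(\alpha,s')\to\beta$, so (10) implies (11). □

**Lemma 5.3.** (Equation for the center)
Let $r\ge r_0$ and $s^0=\gamma/K$. The equation $K\theta(\alpha,s^0)=n\alpha$ has a unique root $\alpha_*$ in $[\varepsilon/2,1-\varepsilon/2]$, and
$$\delta_*=K+n\alpha_*,\qquad\alpha_*=\rho+\frac{1-\rho}{2r}+O(r^{-3/2}).$$

*Proof.* Since $|s^0|^2=1/r$, existence, uniqueness and the expansion follow from (9) and (11). Substitute $\varphi_l=\pm\sqrt{\gamma_l/(n\alpha)}\,\xi_l$. Then $K\theta(\alpha,s^0)\le n\alpha$ holds exactly when some admissible $\varphi$ makes the minimum in (6) at least $n(1-\alpha)$. Hence the supremum in (6) is $n(1-\alpha_*)$. □

This proves Theorem 4.3(c). For $r<r_0$ that statement is trivial, because $K\le\delta_*\le N$.

## 6. CALCULATING THE REGRESSION VALUE

Let $\alpha=m/n\in[\varepsilon/2,1-\varepsilon/2]$ and $d\le n/\varepsilon$. Let all $s_l$ be positive, with $\kappa=|s|\le\kappa_0$. Put $\tau=\kappa\sqrt n$ and $\theta=\theta(\alpha,s)$. Note that $\tau^2\ge n/d\ge\varepsilon$, so $n$ is large when $\kappa_0$ is small.

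**Proposition 6.1.** (Expansion of the regression value)
Under these assumptions, with $P$ the projection onto the range of $B$,
$$n\Psi(s)=n\theta+\frac12+\Big(\sum_ls_l|(I-P)g_l|^2-n\beta\Big)+O_*(\kappa^{1/16}\tau).$$

### 6.1. A Smooth Interpolating Problem

For $t\in[0,1]$, give column $l$ the design $B_l=\sqrt t\,B+\sqrt{1-t}\,B_l'$, where the $B_l'$ are independent copies of $B$. Define $\Psi$ by (5) with $B_l$ in place of $B$. Estimates are uniform in $t$ unless a value is specified. Let $P_l$ project onto the range of $B_l$.

For arrays $a=(a_l)_{l\le d}$ of vectors, write
$$[a,a']_j=\sum_ls_la_{lj}a'_{lj},\quad[a]_j^2=[a,a]_j,\quad\langle a,a'\rangle=\sum_j[a,a']_j,\quad\|a\|^2=\langle a,a\rangle.$$
Let $\mathbf Pa=(P_la_l)_l$. For $v\in\mathbb R^n$, let $va$ be the array whose row $j$ is that of $a$ multiplied by $v_j$.

For positive weights $w\in\mathbb R^n$ and $W=\operatorname{diag}(w)$, set
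$$F(w)=\sum_ls_l\min_{z_l}|W^{1/2}(g_l-B_lz_l)|^2.$$
Write $z_l$ for the minimizers, $\xi_l=g_l-B_lz_l$ and $e=w\xi$. Then $\mathbf Pe=0$, the function $F$ is concave, and $\partial_jF=[\xi]_j^2$. The superscript $0$ refers to $w=\mathbf 1$, so that $\xi_l^0=(I-P_l)g_l$. Put $x_j=[\xi^0]_j^2-\beta$.

For $n^{-2}\le\mu\le\kappa^2$, let
$$\mathcal V=\max_{\bar w=1}\Big\{F(w)+\mu\sum_j\log w_j\Big\}.$$
From now on $w,z,\xi,e$ are taken at the unique maximizer. They are smooth in the data wherever all $B_l$ have full rank. Stationarity reads
$$[\xi]_j^2+\mu/w_j=\nu\quad(j\le n),\qquad n\nu=F(w)+n\mu.\tag{12}$$
Since $w_j\ge\mu/\nu$ and $\sum_j\log w_j\le0$,
$$F(\mathbf 1)\le\mathcal V\le F(w)\le n\Psi\le n\nu\le\mathcal V+n\mu\big(1+\log(\nu/\mu)\big).\tag{13}$$

**Lemma 6.2.** (The good event)
The following hold on an overwhelming event $\mathcal E$. The matrix $[g_1,\dots,g_d]$ has norm at most $C\sqrt n$, and the singular values of each $B_l$ lie in $[c\sqrt n,C\sqrt n]$. Also $|x|\le C\tau$. For all $l$, all $v\in\mathbb R^n$ and all $|J|\le c_0n$,
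$$|v|\le C(|v_{J^c}|+|P_lv|),\qquad|v|\le C(|v_{J^c}|+|(I-P_l)v|),\tag{14}$$
$$\Big|\,\|\mathbf P(v\xi^0)\|-\sqrt{\alpha\beta}\,|v-\bar v\mathbf 1|\,\Big|\le\kappa^{1/3}\sqrt n\,\|v\|_\infty,\tag{15}$$
$$\|(\mathbf P(v\xi^0))_J\|\le\big(\sqrt{|J|}+\kappa^{1/3}\sqrt n\big)\|v\|_\infty.\tag{16}$$
In addition, $\|x\|_\infty\prec\kappa$.

*Proof.* The first assertions are the singular value bounds. For small $c_0$, a union bound shows that the row submatrices of $B_l$ indexed by $J$ and by $J^c$ have least singular value at least $c\sqrt n$. Thus $|P_lv_J|\ge c|v_J|$ and $|(P_lv)_{J^c}|\ge c|P_lv|$, which give (14).

Fix $v\in[-1,1]^n$ and let $f_l=\|P_l\operatorname{diag}(v)(I-P_l)\|_F$. We have $f_l^2=\frac12\sum_{j,k}(P_l)_{jk}^2(v_j-v_k)^2$. Hence (4) gives $\mathbb Ef_l^2=\alpha\beta|v-\bar v\mathbf 1|^2+O(1)$. Also $f_l$ is a $C$-Lipschitz function of a Haar rotation.

Given the designs, the norms $\|\mathbf P(v\xi^0)\|$ and $\|(\mathbf P(v\xi^0))_J\|$ are $\sqrt\kappa$-Lipschitz in $(g_l)$, because $\max_l s_l\le\kappa$. Their mean squares are $\sum_ls_lf_l^2$ and at most $|J|$, respectively. So, for fixed $v$ and $J$, (15) and (16) hold with $\kappa^{1/3}\sqrt n/2$ as error term and $\|v\|_\infty$ replaced by $1$, except with probability $Cn\exp(-cn\kappa^{-1/3})$. Take a union bound over $J$ and over an $\ell_\infty$-net of the cube with mesh $\kappa$ and at most $(3/\kappa)^n$ points. Passing from the net to the cube costs $C\kappa\sqrt n$. Homogeneity gives (15) and (16).

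Given the designs, the $\xi^0_{lj}\sim N(0,1-(P_l)_{jj})$ are independent in $l$. Together with $(P_l)_{jj}-\alpha\prec n^{-1/2}$, this gives $\|x\|_\infty\prec\kappa$. It also gives
$$\mathbb E_g|x|^2\le2\tau^2+\max_l|\operatorname{diag}P_l-\alpha\mathbf 1|^2.$$
The last term is at most $C$ with overwhelming probability, by (4) and concentration. The gradient of $|x|$ in $(g_l)$ has norm at most $2\kappa\max_l\|\xi^0_l\|_\infty\prec\kappa$. By (1), the event $|x|\le C\tau$ is overwhelming. □

We record why the complement of $\mathcal E$ can be ignored. We always have $\mu/\nu\le w_j\le n$ and $\nu\le\mu+\max_l|g_l|^2$, and the objective defining $\mathcal V$ is $\mu n^{-2}$-strongly concave. Hence the solution and its derivatives of any fixed order are bounded by a polynomial in $n$, $\max_l|g_l|$, $\max_l\|B_l\|$ and $\max_l\|(B_l^TB_l)^{-1}\|$. These quantities have polynomially bounded moments of each fixed order, so $\mathcal E^c$ contributes less than any power of $n$ to the $L^p$ norms below. Almost every coordinate line avoids the rank-deficient designs, so (1) and Gaussian integration by parts apply.

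### 6.2. Stability of the Solution

**Lemma 6.3.** (Coercivity)
On $\mathcal E$ we have $3\beta/4\le\nu\le C$ and
$$|w-\mathbf 1|+\|\xi-\xi^0\|+\|e-\xi^0\|\le C\tau.\tag{17}$$
Let $J_1=\{j:[\xi]_j^2<\beta/4\}$. Then $w_j\le\sqrt\mu$ on $J_1$. Suppose that $\bar v=0$, and that the array $f$ has at most $\kappa^{1/2}n$ nonzero rows and satisfies $[f,\xi]_j=0$ for all $j$. Then
$$|v|\le C\big(\|\mathbf P(v\xi+f)\|+|v_{J_1}|\big).\tag{18}$$

*Proof.* Apply (14) to $e_l$ with $J=\{w_j>1/c_0\}$. This gives $|e_l|^2\le Ce_l^T\xi_l=Ce_l^Tg_l$, so $|e_l|\le C\sqrt n$ and $\nu\le C$. Next, $\nu\ge F(\mathbf 1)/n=\beta+\bar x\ge3\beta/4$. By (12), $w_j\le2\mu/\beta\le\sqrt\mu$ on $J_1$, and $\nu|w|^2=\|e\|^2+n\mu\le Cn$.

The array $\xi-\xi^0$ is orthogonal to $\xi^0$, and $F(w)\le\sum_jw_j[\xi^0]_j^2$. Therefore
$$\|\xi-\xi^0\|^2+\sum_j(\nu-[\xi]_j^2)=n\nu-F(\mathbf 1)\le|w-\mathbf 1|\,|x|+n\mu.\tag{19}$$
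In particular, $\|\xi-\xi^0\|^2\le C\kappa n$.

To prove (18), let $|v|=1$ and let $v_{(k)}$ be the $k$th largest absolute entry. By summing the harmonic series, we find an integer $k\in[\kappa^{1/2}n,\kappa^{1/4}n]$ with
$$\sqrt k\,v_{(k)}\le\epsilon_1:=C/\sqrt{\log(1/\kappa)}.$$
Let $J$ consist of the indices of the $k$ largest entries and of the nonzero rows of $f$, so that $|J|\le2k$. Put $v'=v_{J^c}$ and $a=v_J\xi+f$. Then $\|v'\|_\infty\le\epsilon_1/\sqrt k$, and $\bar v=0$ gives $\sqrt n\,|\overline{v'}|\le\sqrt{2k/n}\le C\epsilon_1$. Write
$$v\xi+f=v'\xi^0+a+v'(\xi-\xi^0).$$
The last term has norm at most $C\epsilon_1$. By (15), (14) and (16), in this order,
$$\|\mathbf P(v'\xi^0)\|\ge c|v'|-C\epsilon_1,\qquad\|\mathbf Pa\|\ge c\|a\|,\qquad|\langle\mathbf P(v'\xi^0),a\rangle|\le3\epsilon_1\|a\|.$$
Hence $\|\mathbf P(v\xi+f)\|\ge c(|v'|+\|a\|)-C\epsilon_1$. Row orthogonality gives $\|a\|^2\ge(\beta/4)|v_{J\setminus J_1}|^2$. Thus (18) holds when $\kappa_0$ is small.

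Now take $v=w-\mathbf 1$ and $f=0$. Since $\mathbf Pe=0$, we have $\mathbf P(v\xi)=-(\xi-\xi^0)$. Also $|v_{J_1}|^2\le|J_1|\le C\sum_j(\nu-[\xi]_j^2)$. By (18) and (19), $|v|^2\le C(\tau|v|+\tau^2)$, so $|v|\le C\tau$. Then (19) and $e=\xi+v\xi$ give (17). □

By (17), at most $C\kappa^2n$ weights lie outside $[1/2,2]$. With (14), this shows that $G_l=(B_l^TWB_l)^{-1}$ has norm at most $C/n$ on $\mathcal E$. Put $\Pi_l=B_lG_lB_l^T$ and $\Xi_l=\operatorname{diag}(\xi_l)$. Differentiating the normal equations in $w$ gives
$$E_l:=\frac{\partial e_l}{\partial w}=(I-W\Pi_l)\Xi_l,\qquad Z_l:=\frac{\partial z_l}{\partial w}=G_lB_l^T\Xi_l,$$
$$H:=-\nabla^2F=2\sum_ls_l\Xi_l\Pi_l\Xi_l.$$
Let $R$ be the inverse of the compression of $H+\mu W^{-2}$ to $\mathbf 1^\perp$, extended by $R\mathbf 1=0$. A dot denotes the derivative along a perturbation $(\dot g_l,\dot B_l)_l$ of the data, and
$$\omega_l=|\dot g_l|+|\dot B_lz_l|+n^{-1/2}|\dot B_l^Te_l|.$$

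**Lemma 6.4.** (Derivative bounds)
We have $\|w\|_\infty,\ \|\xi_l\|_\infty,\ |z_l|,\ \|R\|\prec1$. There is a random factor $\Lambda\prec1$ such that, for every perturbation,
$$|\dot w|\le\Lambda\sum_ls_l\omega_l,\qquad|\dot\xi_l|+|\dot e_l|+\sqrt n|\dot z_l|\le\Lambda(\omega_l+|\dot w|).\tag{20}$$
If $t=1$, then also $\|w-\mathbf 1\|_\infty\prec\kappa$.

*Proof.* We first show that, on $\mathcal E$,
$$|\dot w|+\|\dot\xi\|\le C\omega,\qquad\text{where }\omega^2=\sum_ls_l\omega_l^2.\tag{21}$$
Differentiating $\xi_l=g_l-B_lz_l$ and $B_l^Te_l=0$ gives $\|\dot\xi-\mathbf P\dot\xi\|+\|\mathbf P\dot e\|\le C\omega$. Differentiating (12) gives
$$2[\xi,\dot\xi]_j=\dot\nu+\mu\dot w_j/w_j^2.\tag{22}$$
Since $\dot e=\dot w\xi+w\dot\xi$ and $\sum_j\dot w_j=0$,
$$Q:=\sum_jw_j[\dot\xi]_j^2+\frac\mu2\sum_j\frac{\dot w_j^2}{w_j^2}=\langle\dot e,\dot\xi\rangle\le C\omega(\|\dot e\|+\|\dot\xi\|).$$
Multiplying (22) by $w_j$ and summing gives $|\dot\nu|\le C\sqrt{Q/n}$.

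On the rows with $w_j>2$, let $f$ be the component of $w\dot\xi$ orthogonal to the row of $\xi$. On the other rows let $f=0$. By (22), the parallel component on a row with $w_j>2$ has size at most $C(w_j|\dot\nu|+\mu|\dot w_j|/w_j)$. Thus $\|w\dot\xi-f\|\le C\sqrt Q$. Moreover $|\dot w_{J_1}|^2\le2Q$. Hence (18) gives $|\dot w|\le C(\omega+\sqrt Q)$.

Apply (14) to $\dot e_l$ and $\dot\xi_l$ with $J=\{w_j\notin[1/2,2]\}$. We obtain $\|\dot e\|+\|\dot\xi\|\le C(\omega+\sqrt Q)$. It follows that $Q\le C\omega^2$, which proves (21).

On $\mathcal E$ we have $\|z\|\le C$ and $\|e\|\le C\sqrt n$. So (21) bounds the gradient of $w_j$ in the underlying Gaussian variables by $C$. Exchangeability of the rows gives $\mathbb Ew_j=1$, and (1) yields $\|w\|_\infty\prec1$.

If only $g_l$ varies, then $\omega=\sqrt{s_l}\,|\dot g_l|$, and (21) gives $|\dot\xi_l|\le C|\dot g_l|$. The vector $\xi_l$ is odd in $g_l$. Applying (1) in $g_l$ alone gives $\|\xi_l\|_\infty\prec1$, and hence $|z_l|\prec1$. Since $\Pi_l\succeq P_l/\|w\|_\infty$, and $\mu/w_j^2\ge1$ on $J_1$, (18) gives $\|R\|\prec1$.

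At fixed $w$, the derivatives are
$$\partial z_l=G_l\big(\dot B_l^Te_l+B_l^TW(\dot g_l-\dot B_lz_l)\big),\qquad\partial\xi_l=\dot g_l-\dot B_lz_l-B_l\,\partial z_l.$$
Also $\dot w=2R\sum_ls_l\Xi_l\,\partial\xi_l$. These formulas and the chain rule give (20).

If $t=1$, the maps $g_l\mapsto z_l$ and $g_l\mapsto e_l$ at fixed $w$ do not depend on $l$. So the matrices $[z_1,\dots,z_d]$ and $n^{-1/2}[e_1,\dots,e_d]$ have operator norm $\prec1$. Hence $\sum_l\omega_l^2\prec1$ uniformly over unit perturbations, and (20) gives $|\nabla w_j|\prec\kappa$. Now use (1). □

### 6.3. Comparison with Independent Designs

**Lemma 6.5.** (Cost of sharing the design)
$$|\mathbb E\mathcal V_{t=1}-\mathbb E\mathcal V_{t=0}|\prec1+\kappa\mu^{-1/2}.$$

*Proof.* For $k\ne l$, corresponding entries of $B_k$ and $B_l$ have covariance $t$. The gradient $\nabla_{B_l}\mathcal V=-2s_le_lz_l^T$ depends on $B_k$ only through $w$, and $\partial w/\partial(B_k)_{ji}=-2s_kR\,\nabla_w(e_{kj}z_{ki})$. Gaussian integration by parts therefore gives
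$$\begin{aligned}\frac d{dt}\mathbb E\mathcal V=2\sum_{k\ne l}s_ks_l\,\mathbb E\Big[&(z_k^Tz_l)\operatorname{tr}(E_lRE_k^T)+(e_k^Te_l)\operatorname{tr}(Z_lRZ_k^T)\\&+e_k^TE_lRZ_k^Tz_l+z_k^TZ_lRE_k^Te_l\Big].\end{aligned}\tag{23}$$
By Lemma 6.4, $\|E_i\|,\ \sqrt n\|Z_i\|,\ \|H\|\prec1$. So the last two terms are $\prec1$.

The change $g_l\mapsto-g_l$ reverses the signs of $z_l,e_l,Z_l,E_l$. It preserves $w$, $R$ and the quantities indexed by $k$. Thus each of the four factors in the first line of (23) has mean zero in $g_l$. We bound their gradients in $g_l$.

For a unit perturbation of $g_l$, (20) gives $|\dot w|\prec s_l\le\kappa$. For every $i$ it follows that
$$|\dot e_i|,\ \sqrt n|\dot z_i|,\ \|\dot E_i\|_F,\ \sqrt n\|\dot Z_i\|_F,\ \|\dot H\|_F\prec1.$$
Furthermore,
$$\dot R=-R\dot HR+2\mu^{-1/2}\,(R\mu W^{-2})\,\dot W\,(\mu^{1/2}W^{-1}R).$$
The last factor has norm $\prec1$, because $R\mu W^{-2}R\preceq R$. For a unit vector $u$ we have $(H+\mu W^{-2})Ru=u+c_u\mathbf 1$ with a scalar $c_u$. Restricting this identity to the at least $n/2$ coordinates where $w_j\ge1/2$ gives $\sqrt n|c_u|\le C(1+\|H\|\|R\|+\|R\|)$. Hence $\|\mu W^{-2}R\|\prec1$, and
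$$\|\dot R\|_F\prec\Gamma:=1+\kappa\mu^{-1/2}.$$

Apply (1) in $g_l$, using $|\operatorname{tr}Y|\le\sqrt n\|Y\|_F$. We get
$$z_k^Tz_l\prec n^{-1/2},\quad\operatorname{tr}(E_lRE_k^T)\prec\Gamma\sqrt n,\quad e_k^Te_l\prec\sqrt n,\quad\operatorname{tr}(Z_lRZ_k^T)\prec\Gamma n^{-1/2}.$$
Since $\sum_{k,l}s_ks_l=1$, the derivative (23) is $\prec\Gamma$. □

**Lemma 6.6.** (Independent designs)
At $t=0$, we have $|n\mathbb E\nu-n\theta|\prec1+n\mu$.

*Proof.* In this proof, $\hat z,\hat e$ denote the solution and $z,e$ are free variables. By (20) and (1),
$$n\operatorname{Var}|\hat z_l|+\operatorname{Var}|\hat e_l|\prec1.\tag{24}$$
Let $\zeta_l\in\mathbb R$, $h_l\in\mathbb R^n$ and $h_l'\in\mathbb R^m$ be new independent standard Gaussians, and put $\tilde z_l=(1,z_l)$. Define
$$\mathcal X(z,e)=2\sum_ls_l\big(e_l^T(g_l-B_lz_l)+\zeta_l|e_l||\tilde z_l|\big),$$
$$\mathcal Y(z,e)=2\sum_ls_l\big(|\tilde z_l|\,h_l^Te_l+|e_l|(\zeta_l+z_l^Th_l')\big).$$
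The difference of their covariances is
$$4\sum_ls_l^2\big(|e_l||e_l'|-e_l^Te_l'\big)\big(|\tilde z_l||\tilde z_l'|-\tilde z_l^T\tilde z_l'\big)\ge0.$$
It vanishes if $z=z'$ or $e=e'$. So (3) applies, and it also applies after changing signs and exchanging the two variables. We use
$$\chi(z,e)=-\mathcal N(e)+\sum_ls_l\big(n(|z_l|-a_l)^2-(|e_l|-a_l')^2\big),\qquad\mathcal N(e)=\frac1n\Big(\sum_j[e]_j\Big)^2,$$
with constants $a_l,a_l'$ chosen below. For any array $f$,
$$2\langle e,f\rangle-\mathcal N(e)\le n\max_j[f]_j^2.\tag{25}$$

Evaluate the functions of Lemma 5.1 on each row $(h_{1j},\dots,h_{dj})$. This gives weights $w_j^*$ and an array $\xi^*$ with $[\xi^*]_j^2\le\theta$. Put $u_l=\sqrt{q_l}\,h_l-\xi_l^*$. Its entries are independent and identically distributed, with $|u_{lj}|\le C|h_{lj}|$. By (7),
$$\mathbb Eh_l^Tu_l=m\sqrt{q_l},\qquad\mathbb E|u_l|^2=m(q_l-1).$$
Also $\operatorname{Var}|u_l|\le\operatorname{Var}(|u_l|^2)/\mathbb E|u_l|^2\le C$.

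*Lower bound.* Take $e_l^*=(\phi_l/\alpha)u_l$, $a_l=\mathbb E|\hat z_l|$ and $a_l'=\mathbb E|e_l^*|$. Using (25) and completing the square in $|e_l|$,
$$\sup_e(\mathcal X+\chi)(\hat z,e)\le n\nu+\sum_ls_l\Big(n(|\hat z_l|-a_l)^2+2\zeta_la_l'\sqrt{1+|\hat z_l|^2}+\zeta_l^2(1+|\hat z_l|^2)\Big).$$
By (24), the right side has mean $n\mathbb E\nu+O_\prec(1)$.

For the other process, put $p=h_l^Te_l^*$ and $p'=|e_l^*||h_l'|$, with centered versions $\tilde p,\tilde p'$. Then $\mathbb Ep=n\phi_l\sqrt{q_l}$ and $\mathbb Ep'\le n\phi_l\sqrt{q_l-1}$, and both variances are $O(n)$. For $y\ge0$ we have $\sqrt{1+y^2}\sqrt{q_l}-y\sqrt{q_l-1}\ge1$. Hence
$$2\sqrt{1+y^2}\,p-2yp'+n(y-a_l)^2\ge2n\phi_l+2\sqrt{1+a_l^2}\,\tilde p-2a_l\tilde p'-\frac{(|\tilde p|+|\tilde p'|)^2}n.$$
The right side has mean $2n\phi_l-O(1)$. Also $[e^*]_j=\sqrt\theta\,w_j^*/\mathbb Ew^*$, so $\mathbb E\mathcal N(e^*)=n\theta+O(1)$. Taking $y=|z_l|$ and summing over $l$ gives
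$$\mathbb E\inf_z(\mathcal Y+\chi)(z,e^*)\ge n\theta-C.$$
By (3), $n\mathbb E\nu\ge n\theta-O_\prec(1)$.

*Upper bound.* Take $a_l=\sqrt{q_l-1}$, $a_l'=\mathbb E|\hat e_l|$ and $z_l^*=-a_lh_l'/|h_l'|$. We have $B_l^T\hat e_l=0$, $\langle\hat e,g\rangle=n\nu-n\mu$ and $\mathcal N(\hat e)\le n\nu$. Therefore
$$\inf_z(\mathcal X+\chi)(z,\hat e)\ge n\nu-2n\mu+\sum_ls_l\Big(2\zeta_l\sqrt{q_l}\,|\hat e_l|-\frac{\zeta_l^2|\hat e_l|^2}n-(|\hat e_l|-a_l')^2\Big).$$
The right side has mean $n\mathbb E\nu-2n\mu-O_\prec(1)$.

Put $\Delta_l=|u_l|-a_l|h_l'|+\zeta_l$. Then $\mathbb E\Delta_l\le Cn^{-1/2}$ and $\mathbb E\Delta_l^2\le C$. From $\sqrt{q_l}\,h_l=\xi_l^*+u_l$ and (25),
$$\sup_e(\mathcal Y+\chi)(z^*,e)\le n\theta+\sum_ls_l(2a_l'\Delta_l+\Delta_l^2).$$
The right side has mean at most $n\theta+O_\prec(1)$. The exchanged form of (3) finishes the proof. □

### 6.4. Proof of Proposition 6.1

Here $t=1$. Recall that $F(\mathbf 1)=\sum_ls_l|(I-P)g_l|^2$, which has mean $n\beta$.

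*Fluctuations.* Take $\mu=n^{-2}$. The gradient of $\mathcal V-F(\mathbf 1)$ in $g_l$ is $2s_l(e_l-\xi_l^0)$. By (17), these gradients have total norm at most $C\sqrt\kappa\,\tau$ on $\mathcal E$.

The gradient in $B$ is $-2\sum_ls_l(e_lz_l^T-\xi_l^0z_l^{0T})$. On $\mathcal E$, the matrices with columns $\sqrt{s_l}\,z_l^0$ and $\sqrt{s_l}\,\xi_l^0$ have operator norms at most $C\sqrt\kappa$ and $C\sqrt{\kappa n}$. Also $\|z-z^0\|\le Cn^{-1/2}\|\xi-\xi^0\|\le C\kappa$. So this gradient has Frobenius norm at most
$$C\big(\tau\sqrt\kappa+\kappa\sqrt{\kappa n}+\tau\kappa\big)\le C\sqrt\kappa\,\tau.$$
By (1) and (13), $n\Psi-F(\mathbf 1)$ differs from its mean by $O_*(\sqrt\kappa\,\tau)$. Since $n^{-1/32}\le C\kappa^{1/16}$, it remains to prove
$$\big|n\mathbb E\Psi-n\theta-\tfrac12\big|\prec\tau n^{-1/30}.\tag{26}$$

*The mean when $\tau\ge n^{1/10}$.* Take $\mu=\tau^{2/3}/n$, so that $n\mu=\kappa\mu^{-1/2}=\tau^{2/3}$. By (13) and Lemmas 6.5 and 6.6, the left side of (26) is $\prec\tau^{2/3}\le\tau n^{-1/30}$.

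*The mean when $\tau<n^{1/10}$.* Take $\mu=n^{-2}$. For $\bar v=0$ and $\|v\|_\infty\le1/2$, solving the least squares problem gives
$$F(\mathbf 1+v)=F(\mathbf 1)+v^Tx-\sum_ls_l(v\xi^0)_l^T\,\Pi\,(v\xi^0)_l,$$
where $\Pi$ is formed with the weights $\mathbf 1+v$. As quadratic forms, $\Pi=(1+O(\|v\|_\infty))P$. If $\|v\|_\infty\prec\kappa$, then (15) yields
$$F(\mathbf 1+v)-F(\mathbf 1)=v^Tx-\alpha\beta|v|^2+O_\prec(\kappa^{1/3}\tau^2).$$
By Lemmas 6.4 and 6.2, this applies with overwhelming probability both to $v=w-\mathbf 1$ and to $v=(x-\bar x\mathbf 1)/(2\alpha\beta)$. The first choice bounds $n\Psi$ from above, by (12) and (13). The second bounds it from below. Hence
$$n\Psi-F(\mathbf 1)=\frac{|x-\bar x\mathbf 1|^2}{4\alpha\beta}+O_\prec(\kappa^{1/3}\tau^2).$$
By (4),
$$\mathbb E|x-\bar x\mathbf 1|^2=2\tau^2\,\mathbb E(1-P_{11})^2+n\operatorname{Var}P_{11}-2\beta\kappa^2=2\beta^2\tau^2+2\alpha\beta+O(\kappa^2).$$
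Thus
$$n\mathbb E\Psi=n\beta+\frac{\beta\tau^2}{2\alpha}+\frac12+O_\prec(\kappa^{1/3}\tau^2).$$
Now (11) gives (26), because $\kappa^{1/3}\tau=\tau^{4/3}n^{-1/6}\le n^{-1/30}$. □

## 7. CALCULATING THE SUCCESS PROBABILITY

*Proof of Theorem 4.3(a) and (b).* We may assume $r\ge r_0$, since (a) is otherwise trivial for large $C$. Note that $\sigma\asymp\sqrt{n/r}$ and $\sigma\ge c$. By monotonicity in $M$, it suffices to treat $|M-\delta_*|\le nr^{-1/2}$, a range that extends at least $c\sqrt n\,\sigma$ on each side. In this range, $\alpha=\rho+O(r^{-1/2})$ by Lemma 5.3.

*The matrix $\Sigma$.* Let $\Omega=(m-1)(A_S^TA_S)^{-1}$. The inverse Wishart moments [20] are $\mathbb E\Omega=I$ and
$$\operatorname{Cov}(\Omega_{ij},\Omega_{kl})=\frac{2I_{ij}I_{kl}+(m-1)(I_{ik}I_{jl}+I_{il}I_{jk})}{m(m-3)}.$$
By rotation invariance, we may identify the nonzero block of $(m-1)\Sigma/K$ with
$$\tilde\Sigma=\Big(\sqrt{s_k^0s_l^0}\ \Omega_{kl}\Big)_{k,l\le d},\qquad s^0=\gamma/K.$$
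Put $T=\operatorname{tr}\tilde\Sigma$ and $v_0=1/r+1/m$. Then $\mathbb ET=1$, and
$$\operatorname{Var}T=\frac{2v_0}m\big(1+O(1/n)\big),\qquad\mathbb E\|\tilde\Sigma-\operatorname{diag}(s^0)\|_F^2=\frac1m+O\Big(\frac1{nr}\Big).$$

Consider a perturbation of $A_S$ of unit Frobenius norm. The first derivatives of $T$ and of $\tilde\Sigma$, the latter in Frobenius norm, are $O((nr)^{-1/2})$. The second derivative of $T$ is $O(n^{-1}r^{-1/2})$. These bounds hold up to fixed powers of $\sqrt n/\sigma_{\min}(A_S)$, whose $L^p$ norms are bounded. Also $\|\tilde\Sigma\|_F\le\|\Omega\|r^{-1/2}$. By (1),
$$T-1=O_*\Big(\frac1{\sqrt{nr}}\Big),\quad\|\tilde\Sigma-\operatorname{diag}(s^0)\|_F=O_*\Big(\frac1{\sqrt n}\Big),\quad\|\tilde\Sigma\|_F^2=v_0+O_*\Big(\frac1{r\sqrt n}\Big).$$
By (2), $T$ is within $Cn^{-1/2}$ in total variation of the normal law with its mean and variance. To meet the smoothness hypothesis of (2), replace $A_S^TA_S$ by $A_S^TA_S+uI$ and let $u\downarrow0$.

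We restrict to the overwhelming event $\{\|\Omega\|\le C,\ |T-1|\le n^{-1/4}\}$. Let $s$ list the eigenvalues of $\tilde\Sigma/T$ in decreasing order. The bounds above and the Hoffman–Wielandt inequality give
$$|s|\le Cr^{-1/2},\qquad|s-s^0|=O_*(n^{-1/2}),\qquad|s|^2=v_0+O_*(r^{-1}n^{-1/2}).\tag{27}$$

*The margin.* By Lemma 4.1, (ML1) succeeds if
$$\mathcal M:=(1-\rho)(m-1)/T-\rho\,n\Psi(s)$$
is positive, and fails if it is negative. By (9) and Lemma 5.3,
$$\rho n\,\theta(\alpha,s^0)=(1-\rho)n\alpha_*-\rho(M-\delta_*)\big(1+O(r^{-1/2})\big).$$
By (10) and (27),
$$n\theta(\alpha,s)=n\theta(\alpha,s^0)+\frac\beta{2\alpha^2}+O_*(r^{-1/2}\sigma).$$
Apply Proposition 6.1 given $A_S$, and expand $1/T=1-(T-1)+O(n^{-1/4}|T-1|)$. The constant terms add up to
$$(1-\rho)+\frac\rho2+\frac{\rho\beta}{2\alpha^2}=b+O(r^{-1/2}).$$
We conclude that
$$\mathcal M=\big(1+O(r^{-1/2})\big)(M-\delta_*-b)-\mathcal Z+O_*(r^{-1/32}\sigma),\tag{28}$$
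where the first factor is deterministic and
$$\mathcal Z=(1-\rho)(m-1)(T-1)+\rho\big(F(\mathbf 1)-n\beta\big).$$

*The law of $\mathcal Z$.* Given $A_S$, the variable $F(\mathbf 1)$ is distributed as a sum of $n-m$ independent copies of $\sum_ls_l\zeta_l^2$, with $\zeta_l$ independent standard normals. Each copy has mean $1$, variance $2|s|^2$ and a bounded standardized third absolute moment. By the Berry–Esseen theorem and (27), the conditional law of $F(\mathbf 1)-n\beta$ is within expected Kolmogorov distance $Cn^{-1/2}$ of $N(0,2(n-m)v_0)$.

Together with the normal approximation of $T$, this puts $\mathcal Z$ within Kolmogorov distance $Cn^{-1/2}$ of a centered normal law with variance
$$2v_0\big((1-\rho)^2m+\rho^2(n-m)\big)=\sigma^2\big(1+O(r^{-1/2})\big).$$
The last term of (28) exceeds $r^{-1/64}\sigma$ in absolute value with probability at most $Cr^{-1/32}$. Since $\Phi'(u)$ and $u\Phi'(u)$ are bounded, (a) follows.

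Finally, (1) gives $\mathcal Z=O_*(\sigma)$. Apply Markov's inequality in (28) with $p=2\log(4/\eta)$. For $N\ge N_0(\varepsilon,\eta)$ this gives (b). □

## 8. VERIFICATIONS

We now check the prediction of [5] against Theorem 4.3. The comparison is analytic; we report no simulations. Let $\delta$ be the statistical dimension of the descent cone of $\|\cdot\|_{2,1}$ at $X_0$. Theorem 5.4 of [5], which does not use the kinematic formula, states that $0\le\hat\delta-\delta\le2\sqrt{N/K}$, where
$$\hat\delta=\inf_{u\ge0}\big\{K(L+u^2)+n\,\mathbb E(|g|-u)_+^2\big\},\qquad g\sim N(0,I_L).$$

**Corollary 8.1.** (Comparison with the statistical dimension)
Let $\varepsilon\le\rho\le1-\varepsilon$ and $D=\sqrt{1/r-1/L}$.

(a) If $r\ge r_0$, then
$$\delta_*=\frac\delta L+\frac{(1-\rho)^2}2ND^2+O\Big(\frac{ND}r+\frac1L\Big).$$

(b) Let the nonzero rows of $X_0$ have independent uniform $\pm1$ entries, independent of $A$, as in the experiments of [5]. Then, over both $A$ and $X_0$,
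$$\mathbb P(\text{(ML1) succeeds})=\Phi\left(\frac{M-\delta/L-1/\rho+1/2}{\sqrt{2(1-\rho)\big(2-\rho+\rho(1-\rho)N/L\big)}}\right)+O\big(\min(L,N)^{-1/64}\big).$$

*Proof.* Consider (6) with $d=L$ and all $\gamma_l=K/L$. For each $a\ge0$, the constraints $n\mathbb Eg_l\varphi_l\ge\sqrt{a(\gamma_l+n\mathbb E\varphi_l^2)}$ are convex in $\varphi$. So we may average $\varphi$ over the permutations of the coordinates. For an averaged $\varphi$,
$$N-\frac{n^2(\mathbb Eg_l\varphi_l)^2}{\gamma_l+n\mathbb E\varphi_l^2}=\frac1L\min_{u\ge0}\big\{K(L+u^2)+n\,\mathbb E|g-u\varphi(g)|^2\big\}.$$
The best $\varphi(g)$ is the projection of $g/u$ onto the unit ball. Hence (6) equals $\hat\delta/L$ in this case.

The vector $s^0$, padded with zeros, is at distance $D$ from the uniform vector in $\mathbb R^L$. Subtract the two equations of Lemma 5.3 for these vectors, and use (9), (10) and $D\le r^{-1/2}$. This gives (a).

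In (b), let $u^i$ be the rows of $U$, so that $1/r=K^{-2}\sum_{i,j}(u^i\cdot u^j)^2$. The terms with $i<j$ are pairwise independent, with mean $1/L$ and variance $O(L^{-2})$. By Chebyshev's inequality, $KD^2=1+O(L^{-1/2})$ except with probability $C/L$. On that event $r\ge c\min(L,N)$, and (a) gives
$$\delta_*+b=\frac\delta L+\frac1\rho-\frac12+O(r^{-1/2}\sigma).$$
Substitute this and $1/r=1/L+D^2$ into Theorem 4.3(a). □

If $U^TU=(K/L)I$, then $r=L$ and $D=0$. For such signals, with $L\ge r_0$ and $N\ge N_0(\varepsilon,\eta)$, Theorem 4.3(b) proves the statement of [5, Theorem 4.2] with $a_\eta$ multiplied by a constant depending on $\varepsilon$. For random signs with $L\gg N\gg1$, the width predicted in [5] tends to zero, whereas the true width tends to $\sqrt{2(1-\rho)(2-\rho)}$.

## 9. CONCLUSION

At linear sparsity and large effective rank $r$, the phase transition of $\ell_{2,1}$-norm minimization with a shared Gaussian matrix has a normal profile. Its center is $\delta_*+b$ and its width is of order $\sqrt{N/r}$, which is a bounded number of measurements when $r\asymp N$. We have not optimized the exponent $1/64$ or the constant $r_0$. The profile for bounded effective rank, and for $K=o(N)$, is not determined here.
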